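\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,array}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{model}[thm]{Model}
\numberwithin{equation}{section}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\dperm}{d_{\mathrm{perm}}}
\newcommand{\Dmin}{\Delta_{\min}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Variance-Mismatch Phase Diagram for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serov, Balanov, and Bendory determined how the fitted means of a Gaussian mixture behave when the likelihood uses a variance $\tau^2$ in place of the true variance $\sigma^2$. If $\rho=\tau/\sigma<1$, the squared error is at least of order $\sigma^2$ at low signal-to-noise ratio (SNR) and is exponentially small at high SNR. If $\rho$ exceeds a spectral threshold, placing all the means at the mixture center is locally optimal. We give a short, self-contained proof of this phase diagram. Each of the two error bounds follows by comparing the minimizer with one explicit configuration and applying Jensen's inequality. Neither bound needs a Hessian, a stationarity equation, or a compactness argument, and all constants are explicit and independent of the dimension. Hard assignment is covered by the same lines. We also show that, exactly at the threshold, the collapsed configuration is a global minimum for two components but need not be a local minimum for three or more.
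\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem description}

Let $Y$ be drawn from a Gaussian mixture model (GMM) with $K$ equally likely components, means $\bmu^\star=(\mu_0^\star,\dots,\mu_{K-1}^\star)$, and common covariance $\sigma^2I_d$. Write $p_{\bmu,\tau}$ for the density of the analogous mixture with means $\bmu$ and covariance $\tau^2I_d$. Given unlimited data, maximum likelihood with the presumed variance $\tau^2$ returns a minimizer $\bmu_\tau^\star$ of
\begin{equation}\label{eq:L}
 \cL_\tau(\bmu)\triangleq-\E\log p_{\bmu,\tau}(Y).
\end{equation}
Serov, Balanov, and Bendory~\cite{SBB} locate this minimizer by combining derivatives of $\cL_\tau$ with limiting arguments in the noise level. This paper addresses the following question:
\begin{quote}
\emph{Can the minimizer be located using only the fact that it fits at least as well as one chosen competitor?}
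\end{quote}

\subsection{Estimation under variance misspecification}

The main theorem of~\cite{SBB} is a phase diagram in the SNR and the ratio $\rho\triangleq\tau/\sigma$.

\begin{thm}[Informal phase diagram; {\cite[Theorem~1.1]{SBB}}]\label{thm:informal}
Fix distinct true means.
\begin{enumerate}
\item \emph{Correct specification ($\rho=1$).} The only minimizers are the relabelings of $\bmu^\star$.
\item \emph{Under-smoothed regime ($\rho<1$).} For fixed $\rho$ and low SNR, the squared error of $\bmu_\tau^\star$ is at least a constant times $\sigma^2\asymp\SNR^{-1}$. At high SNR it is exponentially small.
\item \emph{Over-smoothed regime ($\rho>1$).} Beyond a threshold in $\rho$, the configuration with every mean at the mixture center is a local minimum. For two components this happens once $\rho^2>1+\SNR$.
\end{enumerate}
\end{thm}

In~\cite{SBB}, part~2 is made precise by Theorem~3.5 and Proposition~3.8, and part~3 by Proposition~3.1 and its corollaries. We prove part~1 and these formal statements for all $K$ and $d$. The one exception is the assertion of local minimality \emph{exactly at} the threshold when $K\ge3$. That assertion is false in general (Corollary~\ref{cor:simplex} below), and Theorem~\ref{thm:informal} does not depend on it.

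The main simplification is in part~2. At low SNR, our competitor splits the means into two groups on opposite sides of the mixture center. This improves $\tau^2\cL_\tau$ by order $\sigma^2$ over the collapsed configuration. A configuration at distance $r$ from the collapsed one improves it by $O(\sigma r)$ at most, so a minimizer has $r\gtrsim\sigma$.

At high SNR, the competitor is the truth. Any $\bmu$ that fits at least as well as $\bmu^\star$ satisfies
\begin{equation}\label{eq:product}
 \prod_{\ell}\sum_{k}\exp\Bigl(-\frac{\|\mu_k-\mu_\ell^\star\|^2}{8\sigma^2}\Bigr)\ge1 .
\end{equation}
This one inequality gives both the matching of fitted to true means and the exponential error bound. Table~\ref{tab:compare} compares the two sets of proofs.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\caption{\textbf{Ingredients of the proofs, by regime}}\label{tab:compare}
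\medskip
\begin{tabular}{|L{2cm}||L{6.6cm}|L{6.1cm}|}
\hline
\textbf{Regime}&\textbf{Proof in~\cite{SBB}}&\textbf{Present proof}\\
\hline\hline
Low SNR&Block Hessian; negative curvature for pure noise; uniform convergence on compact sets; persistence under weak signal; rescaling.&Cauchy--Schwarz, and the value of the objective at one split configuration.\\
\hline
High SNR&Localization by compactness and uniqueness; stationarity equations; tail bounds on misassigned posterior mass; conversion into a bound on the means.&Inequality~\eqref{eq:product}, used twice.\\
\hline
Collapse&Block Hessian and its restriction to two subspaces.&The same quadratic form, read from a scalar cumulant expansion.\\
\hline
\end{tabular}
\end{table}

\subsection{Hard assignment and \texorpdfstring{$k$}{k}-means}

The population $k$-means objective is $\Phi(\bmu)\triangleq\E\min_k\|Y-\mu_k\|^2$, and we denote a minimizer by $\bmu_{\mathrm{HA}}^\star$. In~\cite{SBB}, results on $\bmu_{\mathrm{HA}}^\star$ are obtained by letting $\tau\to0$ under a uniqueness assumption. Our inequalities apply at $\tau=0$ itself, so no convergence of minimizers has to be established.

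\subsection{Related work}

The closest work is~\cite{SBB}, which belongs to the theory of misspecified likelihoods~\cite{White}. The phase diagram is due to its authors. So is the explanation of the low-SNR bias, namely that an under-smoothed fit splits its means even on pure noise. We know of no other proof of their two under-smoothed bounds.

The collapse threshold is the first critical temperature of deterministic annealing, found by Rose, Gurewitz, and Fox~\cite{RGF}. Recent Hessian derivations appear in~\cite[Proposition~9]{FUA} and~\cite[Appendix~A]{Yang}. Our treatment of the threshold is a compact form of this classical calculation, and we claim no new idea for it. The cubic term that causes the failure at the threshold for $K\ge3$ is analogous to the one in the mean-field Potts model~\cite{Wu}. The correctly specified case is the standard identifiability argument for location mixtures~\cite{Teicher}.

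The proof of~\eqref{eq:product} takes square roots of likelihood ratios before applying Jensen's inequality. Haussler and Opper~\cite{HO} used this device to bound mutual information, and Kolchinsky and Tracey~\cite{KT} used it to bound the entropy of a mixture by Bhattacharyya distances between its components.

We add two things to this literature. One is the use of that device between a fitted mixture and the true one, with different variances, to control the fitted means. The other is the direct comparison at low SNR, which replaces the perturbation from pure noise by an inequality valid at every noise level. The proofs do not rely on any of the cited results.

\section{Preliminaries and theoretical framework}\label{sec:prelim}

\paragraph{Notation.}
Indices $k,\ell$ range over $[K]\triangleq\{0,\dots,K-1\}$. For $\bmu\in(\R^d)^K$, put $\|\bmu\|_F^2\triangleq\sum_k\|\mu_k\|^2$. The error is measured by
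\[
 \dperm^2(\bmu,\bmu^\star)\triangleq\min_{\pi\in S_K}\sum_\ell\|\mu_{\pi(\ell)}-\mu_\ell^\star\|^2 .
\]
The normalized mean-squared error of~\cite{SBB} is this quantity divided by a constant that does not depend on $\sigma$ or $\tau$.

\subsection{Gaussian mixture model (GMM)}

\begin{model}\label{model}
Let $K\ge2$, $d\ge1$, and $\sigma>0$, and let $\mu_0^\star,\dots,\mu_{K-1}^\star\in\R^d$ be distinct. We observe $Y=\mu_L^\star+\sigma Z$, where $L$ is uniform on $[K]$ and $Z\sim\mathcal N(0,I_d)$ is independent of $L$.
\end{model}

Let $\Dmin$ and $\Delta_{\max}$ be the smallest and largest distances between two true means. Let $\Sigma_\mu$ be the covariance matrix of $\mu_L^\star$, and set
\[
 \SNR\triangleq\frac{\tr\Sigma_\mu}{\sigma^2},\qquad s^2\triangleq\sigma^2+\lambda_{\max}(\Sigma_\mu).
\]
Translating the true and fitted means together changes none of these quantities, nor $\cL_\tau$, $\Phi$, or $\dperm$. We therefore assume throughout that $\E Y=0$. The \emph{collapsed configuration}, with all means at the mixture center, is then $\bm0$, and
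\begin{equation}\label{eq:moments}
 \|\bmu^\star\|_F^2=K\sigma^2\,\SNR,\qquad
 1+\frac{\SNR}{d}\le\frac{s^2}{\sigma^2}\le1+\SNR,\qquad
 \E\langle Y,v\rangle^2\le s^2\|v\|^2 .
\end{equation}
The last bound holds for all $v\in\R^d$, with equality for a top eigenvector of $\Sigma_\mu$.

\subsection{Likelihood and hard-assignment objectives}

For $z\in\R^K$, define the soft maximum $M_\tau(z)\triangleq\tau^2\log\sum_ke^{z_k/\tau^2}$ for $\tau>0$, and put $M_0(z)\triangleq\max_kz_k$. Adding a constant to every coordinate adds that constant to $M_\tau$. Moreover,
\begin{equation}\label{eq:softmax}
 M_0(z)\le M_\tau(z)\le M_0(z)+\tau^2\log K,
 \qquad M_\tau(z)\text{ is nondecreasing in }\tau .
\end{equation}
To see this, subtract a constant so that $\max_kz_k=0$. The sum of exponentials then lies in $[1,K]$ and is nondecreasing in $\tau$.

For $\tau\ge0$, define the \emph{gain} of $\bmu$ by
\begin{equation}\label{eq:gain}
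 G_\tau(\bmu)\triangleq\E M_\tau\bigl(z(\bmu)\bigr)-\tau^2\log K,
 \qquad z_k(\bmu)\triangleq\langle Y,\mu_k\rangle-\tfrac12\|\mu_k\|^2 .
\end{equation}
Since $\|Y-\mu_k\|^2=\|Y\|^2-2z_k(\bmu)$, we have
\[
 G_\tau(\bmu)=\tau^2\bigl(\cL_\tau(\bm0)-\cL_\tau(\bmu)\bigr)\quad(\tau>0),
 \qquad G_0(\bmu)=\tfrac12\bigl(\Phi(\bm0)-\Phi(\bmu)\bigr).
\]
Thus minimizing either objective amounts to maximizing the gain, and $G_\tau(\bm0)=0$.

\paragraph{Correctly specified likelihood model.}
The difference $\cL_\sigma(\bmu)-\cL_\sigma(\bmu^\star)$ is a Kullback--Leibler divergence. It is nonnegative and vanishes exactly when $p_{\bmu,\sigma}=p_{\bmu^\star,\sigma}$. Taking Fourier transforms and canceling the nonzero Gaussian factor turns this equality into $\sum_k\delta_{\mu_k}=\sum_k\delta_{\mu_k^\star}$. This proves part~1 of Theorem~\ref{thm:informal}.

\section{Component mean estimation under variance misspecification}\label{sec:main}

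All statements concern Model~\ref{model}. Unless stated otherwise, minimizers are taken over $(\R^d)^K$, and they need not be unique.

\subsection{Over-smoothed regime}

The collapse transition occurs at $\tau=s$, that is, when $\rho^2$ equals
\[
 \rho_c^2\triangleq1+\frac{\lambda_{\max}(\Sigma_\mu)}{\sigma^2}\in\Bigl[1+\frac{\SNR}{d},\,1+\SNR\Bigr].
\]

\begin{proposition}[Collapse threshold]\label{prop:collapse}
For every $\tau>0$, the collapsed configuration is stationary for $\cL_\tau$. It is a strict local minimum if $\rho>\rho_c$, and it is not a local minimum if $\rho<\rho_c$.
\end{proposition}

The proof is in Appendix~\ref{app:collapse}. The next two corollaries, proved in Appendices~\ref{app:K2} and~\ref{app:simplex}, show that either behavior can occur at $\rho=\rho_c$.

\begin{corollary}[Two components]\label{cor:K2}
Let $K=2$. The collapsed configuration is a local minimum if and only if $\rho^2\ge1+\SNR$. In that case it is a global minimum, and it is the only one if the inequality is strict.
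\end{corollary}

\begin{corollary}[Regular simplex]\label{cor:simplex}
Let $K\ge3$ and $\mu_\ell^\star=\beta v_\ell$, where $\beta>0$ and the $v_\ell$ are unit vectors with sum zero and pairwise inner products $-1/(K-1)$. The collapsed configuration is a local minimum if and only if $\rho^2>1+\SNR/(K-1)$.
\end{corollary}

Corollary~\ref{cor:K2} strengthens~\cite[Corollary~3.2]{SBB} from local to global minimality. Corollary~\ref{cor:simplex} corrects the equality case of~\cite[Proposition~3.1 and Corollary~3.4]{SBB}, where local minimality is inferred from a Hessian that is only positive semidefinite.

\subsection{Under-smoothed regime}

\subsubsection{Low-SNR regime}

The following theorem, proved in Appendix~\ref{app:low}, contains~\cite[Theorem~3.5]{SBB}. There the constant in front of $\sigma^2$ is unspecified and may depend on $K$, $d$, $\bmu^\star$, and $\rho$. Here it depends only on $\rho$.

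\begin{thm}[Low-SNR bias]\label{thm:low}
Let $0<\rho<1$ and $c_\rho\triangleq\rho^2(1-\rho^2)^2/6$. For every $\sigma>0$, every minimizer $\bmu_\tau^\star$ of $\cL_\tau$ with $\tau=\rho\sigma$ satisfies
\begin{equation}\label{eq:low}
 \dperm(\bmu_\tau^\star,\bmu^\star)\ge\sigma\Bigl(\frac{c_\rho}{\sqrt{1+\SNR}}-\sqrt{K\,\SNR}\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:low2}
 \dperm^2(\bmu_\tau^\star,\bmu^\star)\ge\frac{c_\rho^2}{4}\,\sigma^2
 \qquad\text{for all }\sigma\ge\frac{4\sqrt{K\tr\Sigma_\mu}}{c_\rho}.
\end{equation}
Both bounds also hold for every $\bmu_{\mathrm{HA}}^\star$, with $2/81$ in place of $c_\rho$.
\end{thm}

\subsubsection{High-SNR regime}

The upper bound, proved in Appendix~\ref{app:high}, applies to every configuration that fits at least as well as the truth.

\begin{proposition}[High-SNR accuracy]\label{prop:high}
Let $0\le\tau\le\sqrt2\,\sigma$, and suppose that $\varepsilon\triangleq\sigma\sqrt{8K\log K}<\Dmin/2$. If $G_\tau(\bmu)\ge G_\tau(\bmu^\star)$, then
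\begin{equation}\label{eq:high}
 \dperm^2(\bmu,\bmu^\star)\le8K(K-1)\,\sigma^2\exp\Bigl(-\frac{\Dmin(\Dmin-2\varepsilon)}{8\sigma^2}\Bigr).
\end{equation}
In particular, \eqref{eq:high} holds for $\bmu_{\mathrm{HA}}^\star$, and for $\bmu_\tau^\star$ whenever $0<\rho\le\sqrt2$.
\end{proposition}

\begin{remark}
Given $\eta>0$, take $\sigma\le\Dmin\min\{1/3,4\eta\}/\sqrt{8K\log K}$. Then $\varepsilon<\Dmin/2$ and $\varepsilon\le4\eta\Dmin$, so the right side of~\eqref{eq:high} is at most
\[
 4K^2(K-1)(\Delta_{\max}^2+\sigma^2d)\exp\Bigl(-\Bigl(\frac18-\eta\Bigr)\frac{\Dmin^2}{\sigma^2}\Bigr).
\]
This is the bound of~\cite[Proposition~3.8 and Corollary~3.9]{SBB}, uniformly over $0\le\tau\le\sigma$. Those statements concern minimizers over a compact parameter set, implicitly one containing $\bmu^\star$. Proposition~\ref{prop:high} covers minimizers over any set containing $\bmu^\star$.
\end{remark}

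\section{Discussion and outlook}

The two under-smoothed proofs use optimality only through one comparison of objective values. They therefore also apply to population iterates of any descent method, such as expectation-maximization or Lloyd's algorithm. At high SNR, once an iterate fits as well as the truth, it and all later iterates satisfy~\eqref{eq:high}. At low SNR, once an iterate fits as well as the split configuration of Appendix~\ref{app:low}, it and all later iterates satisfy~\eqref{eq:low}.

\paragraph{Future work.}
We have not optimized $c_\rho$. The exponent $1/8$ in~\eqref{eq:high} matches the general bound of~\cite{SBB}, but for hard assignment with two components the exact exponent is $1/4$~\cite[Corollary~5.2]{SBB}. It would be interesting to know whether a different competitor yields that exponent for all $K$.

\begin{thebibliography}{9}

\bibitem{FUA}
F.~de~J. Felix Arredondo, M.~A. Ucan Puc, and C.~Astengo Nouguez.
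K-means as the zero-temperature limit of normalized RBF assignments: Rates, trajectories, and exact recovery with Entmax.
arXiv:2603.04625, 2026.

\bibitem{HO}
D.~Haussler and M.~Opper.
Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Annals of Statistics}, 25(6):2451--2492, 1997.

\bibitem{KT}
A.~Kolchinsky and B.~D. Tracey.
Estimating mixture entropy with pairwise distances.
\emph{Entropy}, 19(7):361, 2017. Corrected version: arXiv:1706.02419.

\bibitem{RGF}
K.~Rose, E.~Gurewitz, and G.~C. Fox.
Statistical mechanics and phase transitions in clustering.
\emph{Physical Review Letters}, 65(8):945--948, 1990.

\bibitem{SBB}
V.~Serov, A.~Balanov, and T.~Bendory.
The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures.
arXiv:2605.02448, 2026.

\bibitem{Teicher}
H.~Teicher.
Identifiability of mixtures.
\emph{Annals of Mathematical Statistics}, 32(1):244--248, 1961.

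\bibitem{White}
H.~White.
Maximum likelihood estimation of misspecified models.
\emph{Econometrica}, 50(1):1--25, 1982.

\bibitem{Wu}
F.~Y. Wu.
The Potts model.
\emph{Reviews of Modern Physics}, 54(1):235--268, 1982.

\bibitem{Yang}
F.~Yang.
Feature lottery? A bifurcation theory of concept emergence.
arXiv:2605.24057, 2026.

\end{thebibliography}

\appendix

\section{Mean estimation under variance misspecification: proofs}

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

For $x\in\R^K$, the $j$th derivative of $t\mapsto\log\frac1K\sum_ke^{tx_k}$ is the $j$th cumulant of a probability distribution on the numbers $x_k$. It is therefore $O(\|x\|_\infty^j)$, uniformly in $t$ and $x$. Write $\kappa_j(x)$ for its value at $t=0$, so that $\kappa_1,\kappa_2,\kappa_3$ are the mean, variance, and third central moment of the coordinates of $x$. For each fixed $n$, Taylor's theorem gives
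\begin{equation}\label{eq:cumulant}
 \log\frac1K\sum_ke^{x_k}=\sum_{j=1}^n\frac{\kappa_j(x)}{j!}+O(\|x\|_\infty^{n+1})
 \qquad\text{for all }x\in\R^K.
\end{equation}
Take $n=2$ and $x=z(\bmu)/\tau^2$, and put $\bar\mu=\frac1K\sum_k\mu_k$. Since $Y$ is centered and has finite moments, as $\bmu\to\bm0$,
\[
 2K\,G_\tau(\bmu)=\frac1{\tau^2}\sum_k\E\langle Y,\mu_k-\bar\mu\rangle^2-\|\bmu\|_F^2+O(\|\bmu\|_F^3).
\]
There is no linear term, so $\bm0$ is stationary. By~\eqref{eq:moments} and $\sum_k\|\mu_k-\bar\mu\|^2\le\|\bmu\|_F^2$, the quadratic part is at most $(s^2/\tau^2-1)\|\bmu\|_F^2$. Equality holds at $(v,-v,0,\dots,0)$ when $v$ is a top eigenvector of $\Sigma_\mu$. Hence $\bm0$ is a strict local maximum of $G_\tau$ if $\tau>s$, and is not a local maximum if $\tau<s$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

\paragraph{Step 1: a small configuration has small gain.}
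By~\eqref{eq:softmax}, Cauchy--Schwarz, and~\eqref{eq:moments}, for every $\bmu$,
\begin{equation}\label{eq:upper}
 G_\tau(\bmu)\le G_0(\bmu)\le\E\max_k\langle Y,\mu_k\rangle
 \le\Bigl(\sum_k\E\langle Y,\mu_k\rangle^2\Bigr)^{1/2}\le s\|\bmu\|_F .
\end{equation}

\paragraph{Step 2: a split configuration has large gain.}
Fix a unit vector $u$, and put $b=\sqrt{1-\rho^2}$ and $W=\langle Y,u\rangle/\sigma$. Let $\bm\nu$ have $\lfloor K/2\rfloor$ means at each of the points $\pm(b\tau^2/\sigma)u$, and one more at $0$ if $K$ is odd. The nonzero means make up a fraction $w\ge2/3$ of the total, and for them $z_k(\bm\nu)/\tau^2=\pm bW-\rho^2b^2/2$. By concavity of the logarithm,
\[
 G_\tau(\bm\nu)=\tau^2\,\E\log\Bigl(w\,e^{-\rho^2b^2/2}\cosh(bW)+1-w\Bigr)
 \ge w\tau^2\Bigl(\E\log\cosh(bW)-\frac{\rho^2b^2}{2}\Bigr).
\]
Since $(\log\cosh)''(x)=1-\tanh^2x\ge\max\{0,1-x^2\}$, the function $\log\cosh x$ is convex and is at least $x^2/2-x^4/12$. The variable $W$ is a standard normal $\xi$ plus an independent centered variable. Jensen's inequality, conditionally on $\xi$, thus gives
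\[
 \E\log\cosh(bW)\ge\E\log\cosh(b\xi)\ge\frac{b^2}{2}-\frac{b^4}{4}.
\]
Substituting $b^2=1-\rho^2$, we obtain $G_\tau(\bm\nu)\ge w\tau^2(1-\rho^2)^2/4\ge c_\rho\sigma^2$.

\paragraph{Step 3: comparison.}
A minimizer of $\cL_\tau$ satisfies
\[
 s\|\bmu_\tau^\star\|_F\ge G_\tau(\bmu_\tau^\star)\ge G_\tau(\bm\nu)\ge c_\rho\sigma^2 .
\]
Since $\dperm(\bmu_\tau^\star,\bmu^\star)\ge\|\bmu_\tau^\star\|_F-\|\bmu^\star\|_F$, this and~\eqref{eq:moments} give~\eqref{eq:low}. In the range of~\eqref{eq:low2} we have $\sqrt{K\,\SNR}\le c_\rho/4$, hence also $\sqrt{1+\SNR}\le4/3$, and~\eqref{eq:low2} follows. For hard assignment, take $\rho^2=1/3$, so that $c_\rho=2/81$, and use $s\|\bmu_{\mathrm{HA}}^\star\|_F\ge G_0(\bmu_{\mathrm{HA}}^\star)\ge G_0(\bm\nu)\ge G_\tau(\bm\nu)$. \qed

\subsection{Proof of Proposition~\ref{prop:high}}\label{app:high}

Write $z=z(\bmu)$, $z^\star=z(\bmu^\star)$, and $D_{\ell k}=\|\mu_k-\mu_\ell^\star\|^2/(8\sigma^2)$.

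\paragraph{Step 1: comparison with the truth.}
By~\eqref{eq:softmax} and the hypothesis on the gains,
\[
 \E z_L^\star\le\E M_\tau(z^\star)\le\E M_\tau(z)\le\E M_{\sqrt2\sigma}(z),
 \qquad\text{so}\qquad
 \E\log\sum_ke^{(z_k-z_L^\star)/(2\sigma^2)}\ge0 .
\]
Given $L=\ell$, we have $z_k-z_\ell^\star=\sigma\langle Z,\mu_k-\mu_\ell^\star\rangle-\frac12\|\mu_k-\mu_\ell^\star\|^2$. The $k$th exponent is therefore Gaussian with mean $-2D_{\ell k}$ and variance $2D_{\ell k}$, and its exponential has mean $e^{-D_{\ell k}}$. Jensen's inequality, conditionally on $L$, gives~\eqref{eq:product} in the form
\begin{equation}\label{eq:key}
 \sum_\ell\log\sum_ke^{-D_{\ell k}}\ge0 .
\end{equation}

\paragraph{Step 2: matching the means.}
Bounding each inner sum in~\eqref{eq:key} by $K$ times its largest term gives $\sum_\ell\min_kD_{\ell k}\le K\log K$. Thus every true mean has a fitted mean within distance $\varepsilon$. Since $2\varepsilon<\Dmin$, no fitted mean serves two true means, and we may relabel so that $\|\mu_\ell-\mu_\ell^\star\|\le\varepsilon$ for all $\ell$. For $k\ne\ell$, the triangle inequality then gives
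\[
 D_{\ell k}-D_{\ell\ell}\ge\frac{(\Dmin-\varepsilon)^2-\varepsilon^2}{8\sigma^2}
 =\frac{\Dmin(\Dmin-2\varepsilon)}{8\sigma^2}\triangleq\gamma .
\]

\paragraph{Step 3: the exponential bound.}
Factoring $e^{-D_{\ell\ell}}$ out of the $\ell$th inner sum in~\eqref{eq:key}, and using $\log(1+t)\le t$, we obtain
\[
 \frac{\dperm^2(\bmu,\bmu^\star)}{8\sigma^2}\le\sum_\ell D_{\ell\ell}
 \le\sum_\ell\log\Bigl(1+\sum_{k\ne\ell}e^{-(D_{\ell k}-D_{\ell\ell})}\Bigr)\le K(K-1)e^{-\gamma}.
\]
This is~\eqref{eq:high}. \qed

\section{Two-component and simplex mixtures: proofs}

\subsection{Proof of Corollary~\ref{cor:K2}}\label{app:K2}

For $K=2$ the matrix $\Sigma_\mu$ has rank one, so $\rho_c^2=1+\SNR$. Proposition~\ref{prop:collapse} settles the case $\rho<\rho_c$. Otherwise, choose units in which $\tau=1$, so that $s\le1$. For $\bmu=(m+h,m-h)$, definition~\eqref{eq:gain} reads
\[
 2G_1(\bmu)=2\,\E\log\cosh\langle Y-m,h\rangle-\|m\|^2-\|h\|^2 .
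\]
Integrating $\tanh y\le\min\{y,1\}$ over $[0,|x|]$ bounds $2\log\cosh x$ by $x^2$ for $|x|\le1$ and by $2|x|-1$ for $|x|\ge1$. In both cases the bound equals $\min_{t\ge1}(x^2/t+t-1)$. Choose $t=\max\{1,\|h\|^2\}$, and put $\theta=\min\{1,\|h\|^2\}$, so that $\|h\|^2=t\theta=t+\theta-1$. Since $\E\langle Y-m,h\rangle^2\le(s^2+\|m\|^2)\|h\|^2$, we get
\[
 2G_1(\bmu)\le-\theta(1-s^2)-(1-\theta)\|m\|^2\le0 .
\]
Hence $\bm0$ maximizes the gain. If $s<1$, equality forces $\theta=0$ and then $m=0$, that is, $\bmu=\bm0$. \qed

\subsection{Proof of Corollary~\ref{cor:simplex}}\label{app:simplex}

The matrix $\Sigma_\mu=\frac{\beta^2}{K}\sum_\ell v_\ell v_\ell^\top$ multiplies each $v_k$ by $\beta^2/(K-1)$ and vanishes on the orthogonal complement of their span. Since $\SNR=\beta^2/\sigma^2$, we have $\rho_c^2=1+\SNR/(K-1)$. By Proposition~\ref{prop:collapse}, only the case $\tau=s$ remains. Choose units in which $\tau=s=1$. Then $W=\langle Y,v_0\rangle$ satisfies
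\[
 \E W=0,\qquad\E W^2=1,\qquad\E W^3=\frac{\beta^3}{K}\Bigl(1-\frac1{(K-1)^2}\Bigr)>0 .
\]
Take $\mu_k=ta_kv_0$ with $a=(2,-1,-1,0,\dots,0)$, so that $\sum_ka_k=0$ and $\sum_ka_k^2=\sum_ka_k^3=6$. For $z_k=ta_kW-t^2a_k^2/2$, we find, as $t\to0$,
\[
 \E\kappa_1(z)=-\frac{3t^2}{K},\qquad
 \E\kappa_2(z)=\frac{6t^2}{K}+O(t^4),\qquad
 \E\kappa_3(z)=\frac{6t^3}{K}\,\E W^3+O(t^4).
\]
By~\eqref{eq:cumulant} with $n=3$, it follows that $G_1(\bmu)=t^3\,\E W^3/K+O(t^4)$. This is positive for small $t>0$, so $\bm0$ is not a local minimum of $\cL_\tau$. \qed

\end{document}
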